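\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\idx}{\mathrm{idx}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Index Eviction for Multi-Turn LLM Inference:\\
A Sharp Asymptotic 3/4 Guarantee under Steady Traffic}
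\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server for multi-turn large language model (LLM) sessions must decide which
idle key--value caches to evict. Miao et al.\ (2026) deploy an index that ranks
caches by expected reuse value per unit of memory and time. Their guarantee,
however, concerns a different policy, which re-solves a linear program in every
epoch. We determine the large-scale worst-case performance of the index itself.
In our discrete-time model, idle caches are unshared, have fixed sizes, and
evolve independently according to a known finite Markov chain, and the index is
computed exactly. For every such chain, index eviction saves at least $3/4$ of
the recomputation saved by the best online policy on the same input, up to an
additive fluctuation term. Under steady traffic at scale $n$, this term is
$O(\sqrt n)$ per epoch in the long run. The constant is sharp: if the holding
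times used by the fluid optimum have period $d$, the worst-case asymptotic ratio
is exactly $1-\lfloor d^2/4\rfloor/d^2$. A constant fraction can be lost even in
steady state under Poisson arrivals. If traffic is steady and the holding time
of one marginal state is aperiodic, the index is asymptotically optimal. Its
long-run gap is then $O(\sqrt n)$ per epoch, and $O(1)$ in nondegenerate
instances. No global attractor assumption is used. Under the same conditions, on
identical replicas that serve every turn without delay, local index eviction
with no migration asymptotically minimizes computation among all joint routing
and retention policies.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An AI agent alternates between calls to a large language model (LLM) and calls
to external tools. Each model call leaves a \emph{key--value (KV) cache} on the
server that handled it. If the cache survives until the next call, the server
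avoids recomputing the conversation so far. Meanwhile the cache occupies scarce
GPU memory. The rule that selects idle caches for eviction therefore has a large
effect on the computation that a workload requires.

\citet{miao} study this decision together with admission and routing. They prove
that a policy which re-solves a fluid linear program (LP) in every epoch falls
short of the fluid benchmark by $O(\sqrt{n\log n})$ over a fixed horizon, where
$n$ is the system scale. For deployment they use a simpler controller,
\textsc{PARK}. Each server evicts according to a \emph{retention index}, the
value of a reuse divided by the memory-time needed to obtain it. In their
single-replica experiment, this component alone raises throughput by $36.7\%$
over least-recently-used (LRU) eviction. The index requires no arrival rates, no
capacity information and no LP. It has so far come without a performance
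guarantee.

The difficulty is that the index is derived for a constant price of memory. In a
finite pool the effective price is the index of the last cache evicted, and this
price depends on earlier evictions. The index of a cache can also rise, for
instance as a tool call nears its end. A cache of little value can enter during
a lull, grow in priority, and then shut out valuable newcomers. Those newcomers
are later absent from the pool, which can make room for more caches of little
value. Feedback of this kind is known to defeat index policies in other problems
\citep{weberweiss}, and general optimality theorems exclude it by assuming that
the fluid dynamics have a global attractor. This leads to our question.

\medskip
\begin{center}
\fbox{\parbox{5.7in}{\centering\itshape
How much can a large system lose by replacing centralized optimization with local
index eviction, and when does it lose nothing?}}
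\end{center}
\medskip

We answer it for unshared idle caches of fixed size whose states follow an
arbitrary known finite Markov chain. The index is exact, and the objective is the
amount of recomputation saved. The contributions are the following.

\begin{itemize}
\item \textbf{A sharp guarantee for every return law.}
Up to an additive fluctuation term, index eviction earns at least $3/4$ of what
any online policy earns on the same input (Theorem~\ref{thm:main}). The term is
asymptotically negligible under steady traffic. The loss is governed by the
periods of certain holding times. Period $d$ costs at most the fraction
$\lfloor d^2/4\rfloor/d^2$, and this bound is sharp for every $d$
(Theorem~\ref{thm:sharp}).

\item \textbf{Optimality from a condition on one state.}
Suppose that traffic is steady and the holding time of the marginal state of the
LP is aperiodic. We prove that the fluid optimum is then a global attractor. The
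long-run optimality gap is $O(\sqrt n)$ per epoch, and $O(1)$ in nondegenerate
instances (Theorem~\ref{thm:scale}). A positive probability of return in the next
epoch from that state is enough. Without aperiodicity, a loss arbitrarily close
to one eighth can persist in steady state under Poisson arrivals. Ranking each
cache by the lowest index it has had removes the periodic loss
(Proposition~\ref{prop:grade}).

\item \textbf{A separation of routing from retention.}
Consider any number of identical endpoints with Poisson session arrivals, where
every turn is served without delay. Under the same aperiodicity condition,
assigning each session to a random endpoint for life and evicting locally by the
index asymptotically minimizes computation among all joint policies
(Corollary~\ref{cor:cluster}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up
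the model. Section~\ref{sec:fluid} describes the fluid dynamics,
Section~\ref{sec:policy} gives the stochastic guarantees, and
Section~\ref{sec:sharp} shows that they are sharp. Section~\ref{sec:conclusion}
concludes. The electronic companion contains the proofs.

\section{Related Literature}
\label{sec:lit}

The paper draws on work in LLM serving, stochastic caching, and index policies.

\paragraph{Cache management for multi-turn inference.}
The index and the question come from \citet{miao}. Their LP policy handles
heterogeneous endpoints, rejections and known nonstationary demand over a fixed
horizon. We treat a narrower control problem, but we analyze the index that they
deploy, and our constants do not depend on the horizon. \citet{ling} evaluates a
related score in simulation. \citet{valse} prove that greedy first-come,
first-served admission with LRU has the same stability boundary as a server with
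no cache. \citet{ao} study limit cycles caused by the memory growth of active
requests, where coprime decoding lengths play a stabilizing role. The cycles
studied here require neither queueing nor growth.

\paragraph{Stochastic caching.}
If capacity is constrained only on average, the problem decomposes across items
\citep{bilardi}, and timers can be optimized item by item \citep{ferragut}. Under
a hard constraint, \citet{carrasco} show that it is optimal to store the items
with the largest stochastic intensities. Their policy can fetch an item before it
is requested, so past evictions do not restrict it. In our problem an eviction
cannot be undone before the next turn. \citet{jiang} justify the timer
approximation for LRU, whose priorities only decrease with age. Ranking by
expected hits per unit of space and time goes back at least to the hit-density
heuristic of \citet{beckmann}.

\paragraph{Index policies.}
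The retention index is a \citet{gittins} index, used here in a restless problem
in the sense of \citet{whittle}. \citet{weberweiss} and \citet{verloop} prove
asymptotic optimality of priority policies under a global attractor assumption.
\citet{gast} obtain exponential rates by adding nondegeneracy, and our passage
from an attractor to a bounded gap follows their approach. \citet{hong23,hong24}
avoid the attractor assumption by designing other policies.

The closest result is that of \citet{gocmen}. They obtain a square-root gap for
an index policy without assuming an attractor. Their capacity limits the number
of jobs \emph{removed} in a period, and every state has a positive abandonment
probability. Our capacity limits the memory \emph{kept}, and we allow
deterministic delays, under which asymptotic optimality fails. We know of no
earlier sharp bound on the resulting loss.

We also borrow three tools. The running minimum of the index is the prevailing
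charge of \citet{weber}. \citet{scully} use a monotone version of the Gittins
index for multiserver queues. Our conversion of exact fluid statements into rates
is a polyhedral error bound in the spirit of \citet{hoffman}.

\section{Model and Decision Problem}
\label{sec:model}

\subsection{Idle Caches and Their States}

We first consider one endpoint, observed at epoch boundaries $t=0,\ldots,H-1$.
Each completed turn of a continuing session creates an idle cache. The cache has
an observable state $s\in\{1,\ldots,K\}$, which may record its length, idle age,
tool type and progress signals. Its size is $b_s>0$, and $\bar b=\max_s b_s$.

A cache retained in state $s$ saves $b_sr_s$ units of computation in expectation
during the next epoch, where $r_s\ge0$. For example, if the session returns with
probability $\rho_s$ and reuse saves $g_s$, then $r_s=\rho_sg_s/b_s$. The cache
then moves to state $s'$ with probability $Q(s,s')$. With the remaining
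probability it leaves, because its session has returned or ended. We assume that
every cache eventually leaves, so that $Q^j\to0$. We also assume that sizes do not
change while idle, so that $Q(s,s')>0$ implies $b_s=b_{s'}$.

Populations are row vectors measured in units of memory. We write $|\cdot|$ for
the $\ell_1$ norm and $[k]=\{1,\ldots,k\}$.

\subsection{Decisions and Dynamics}

Let $X_t$ be the population retained at boundary $t$, with $X_{-1}=0$. Three
events occur at each boundary.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Retained caches move.} Given the history, the caches in $X_{t-1}$
make independent transitions according to $Q$.
\item \textbf{The input is revealed.} A population $A_t$ of new idle caches
appears, and active turns leave $G_t\ge0$ units of memory for idle caches. We call
$p_t=(A_t,G_t)$ the \emph{input}. The population present is
\begin{equation}
 Z_t=A_t+X_{t-1}Q+\zeta_t,
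 \label{eq:dynamics}
\end{equation}
where $\zeta_t$ is the centered transition noise.
\item \textbf{Caches are evicted.} The controller retains a set of whole caches,
with population $X_t\le Z_t$ and $|X_t|\le G_t$. The others are lost.
\end{enumerate}

The input is integrable and otherwise arbitrary. It may depend on past returns
and decisions, so it may be generated by any routing and admission controller.
Initial contents can be included in $A_0$. A nonanticipative policy $\pi$ earns
\[
 R^\pi=\E^\pi\sum_{t=0}^{H-1}r\cdot X_t,
 \qquad\text{and we set}\qquad R^*=\sup_\pi R^\pi .
\]

\subsection{The Retention Index}

Let $S_0=s,S_1,\ldots$ be the states of a cache that is never evicted. Its index is
\begin{equation}
 I_s=\sup_{\tau}\frac{\E_s\sum_{j<\tau}r_{S_j}}{\E_s\tau},
 \label{eq:index}
\end{equation}
where $\tau\ge1$ ranges over stopping times that do not exceed the time at which
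the cache leaves. Suppose that the state consists of a length and an age, that
reuse saves $g$, and that the residual return time is $T$. Then
$I_s=g/(b_sd_{\mathrm{eff}})$ with
$d_{\mathrm{eff}}=\min_u\E[\min(T,u)]/\Pp(T\le u)$. This is the index of
\citet{miao}, with the value of reuse held fixed.

From now on we label the states so that $I_1\ge\cdots\ge I_K$, breaking ties in
any fixed way. Algorithm~\ref{alg:index} defines the policy, and $R^{\idx}$ denotes
its reward.

\begin{algorithm}
\caption{Index eviction}
\label{alg:index}
At boundary $t$, while the caches present occupy more than $G_t$, evict a cache
whose current state has the largest label. New and old caches are treated alike.
\end{algorithm}

The \emph{holding time} $\tau_k$ is the number of epochs until a cache started in
state $k$ leaves or first enters a state outside $[k]$. Its \emph{period} $d_k$ is
the greatest common divisor of its support, and it is \emph{aperiodic} if $d_k=1$.
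In particular, $d_k=1$ whenever a session in state $k$ can return in the next
epoch. A tool call that lasts exactly $d$ epochs gives period $d$ at age zero.
Define
\[
 \varepsilon(d)=\frac{\lfloor d^2/4\rfloor}{d^2},
 \qquad\text{so that}\qquad
 \varepsilon(1)=0,\quad \varepsilon(2)=\tfrac14,\quad
 \varepsilon(3)=\tfrac29,\quad \varepsilon(d)\le\tfrac14 .
\]

\section{The Fluid Approximation and Structural Insights}
\label{sec:fluid}

In this section memory is divisible and the input is a constant $p=(\nu,G)$. We
solve the fluid problem, identify quantities that index eviction can only improve,
and describe the states at which improvement stops.

\subsection{The Fluid Linear Program}

The stationary fluid problem is
\begin{equation}
 W(p)=\max\{r\cdot x:\ 0\le x\le\nu+xQ,\ |x|\le G\}.
 \label{eq:lp}
\end{equation}

\paragraph{Grades.}
The \emph{grade} of a cache is the largest label among the states it has occupied,
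including its current state. Thus $I_k$ is the lowest index that a cache of grade
$k$ has had. If nothing is evicted, the equilibrium population $M^k=M^k(\nu)$ of
grade at most $k$ is the unique solution of
\begin{equation}
 M^k_s=(\nu+M^kQ)_s\quad(s\le k),\qquad M^k_s=0\quad(s>k).
 \label{eq:Mk}
\end{equation}
Put $M^0=0$, $\mu_k=|M^k|$ and $m_k=\mu_k-\mu_{k-1}$. Filling memory in order of
grade gives grade $k$ the mass
\[
 q_k^*(p)=\min\{\mu_k,G\}-\min\{\mu_{k-1},G\}.
\]
Memory is \emph{scarce} if $0<G<\mu_K$. In that case the \emph{marginal state} is
$k^*=\min\{k:\mu_k\ge G\}$, and we put
\[
 x^*=(1-\theta)M^{k^*-1}+\theta M^{k^*},\qquad \theta=q^*_{k^*}/m_{k^*}\in(0,1].
\]
The instance is \emph{nondegenerate} if $G<\mu_{k^*}$. For given $\nu$, this
excludes finitely many capacities. The following fact is standard in index theory.

\begin{proposition}
\label{prop:lp}
$W(p)=\sum_kI_kq_k^*(p)$. If memory is scarce, then $x^*$ solves \eqref{eq:lp}.
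\end{proposition}

Our guarantee discounts each term of this sum according to its period:
\begin{equation}
 U(p)=\sum_k\bigl(1-\varepsilon(d_k)\bigr)I_kq_k^*(p)\ \ge\ \tfrac34W(p).
 \label{eq:U}
\end{equation}

\subsection{A Monotonicity Property of Index Eviction}

The fluid version of Algorithm~\ref{alg:index} is the map
\[
 F_p(x)=\cut_G(\nu+xQ),\qquad
 \cut_G(z)_s=\min\Bigl\{z_s,\bigl(G-\textstyle\sum_{j<s}z_j\bigr)^+\Bigr\}.
\]
It maps $\cD_p=\{x:0\le x\le M^K,\ |x|\le G\}$ into itself. Define
\[
 y_k(x)=\sum_s\min\{x_s,M^k_s\},\qquad q_k(x)=y_k(x)-y_{k-1}(x).
\]
Here $y_k(x)$ is the largest part of $x$ that can be attributed to grades at most
$k$. The policy looks only at current states. Nevertheless, it never worsens the
distribution of grades.

\begin{proposition}
\label{prop:mono}
For every $x\in\cD_p$ and every $k$, we have $y_k(F_p(x))\ge y_k(x)$.
\end{proposition}

There are two cases. If nothing is evicted from $[k]$, then the grades in $[k]$
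gain at least as much from arrivals as they lose. Otherwise the pool is full and
holds nothing outside $[k]$, so no mass of a worse grade can be added.

\subsection{Which Caches Can Be Shut Out?}

Fix an integer $L$, and call $x\in\cD_p$ \emph{settled} if $y_k(F_p^L(x))=y_k(x)$
for all $k$. By Proposition~\ref{prop:mono}, every limit point of a fluid trajectory
in $\cD_p$ is settled. The next theorem is the core of the paper.

\begin{theorem}[Settled states]
\label{thm:settled}
There is an $L$, depending only on $(Q,r)$, such that the following hold for every
input $p$.
\begin{enumerate}[label=\alph*.]
\item Every settled $x$ satisfies $\sum_kI_kq_k(x)\ge U(p)$.
\item If memory is scarce and $d_{k^*}=1$, then every settled $x$ satisfies
$q_k(x)=q_k^*(p)$ for all $k$. Moreover, $F_p^j(x)\to x^*$ as $j\to\infty$,
uniformly over $x\ge0$.
\end{enumerate}
\end{theorem}

\paragraph{Why the constant is three quarters.}
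At a settled state, each unit of grade $k$ earns $I_k$ per epoch on average.
Suppose that grade $k$ is shut out during a fraction $\varphi$ of the epochs. It
then loses at most a fraction $\varphi$ of its mass. The caches that take its place
must have index at least $I_k$ during those epochs, so they earn at least
$\varphi I_k$ per unit on average. The net loss is therefore at most a fraction
$\varphi(1-\varphi)$ of the value of grade $k$.

\paragraph{Why the period matters.}
A cache that is shut out at time $t$ is missing from the outflow at time
$t+\tau_k$. If its grade is admitted at that later time, the grade gains mass,
which is impossible at a settled state. The times at which grade $k$ is shut out
therefore fill whole residue classes modulo $d_k$. Hence $\varphi$ is a multiple of
$1/d_k$, and $\varphi(1-\varphi)\le\varepsilon(d_k)$.

\section{The Index Policy: Performance Guarantees}
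\label{sec:policy}

\subsection{A Guarantee for Arbitrary Input}

With $p_{-1}=0$, define the \emph{fluctuation} of the input by
\[
 \Gamma=\sum_{t=0}^{H-1}\E\bigl[\,|p_t-p_{t-1}|+\sqrt{G_t}\,\bigr].
\]
The first term measures changes in traffic and available memory. The second covers
transition noise and the indivisibility of caches.

\begin{theorem}
\label{thm:main}
There is a constant $C$, depending only on $(Q,r,\bar b)$, such that for every
horizon and every input:
\begin{enumerate}[label=(\roman*)]
\item every nonanticipative policy satisfies $R^\pi\le\sum_t\E W(p_t)+C\Gamma$;
\item index eviction satisfies $R^{\idx}\ge\sum_t\E U(p_t)-C\Gamma$.
\end{enumerate}
In each part, expectations are taken under the policy concerned. If the law of the
input does not depend on the policy, it follows that
\[
 R^{\idx}\ge\tfrac34R^*-2C\Gamma ,
\]
and $3/4$ can be replaced by $1-\max_k\varepsilon(d_k)$.
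\end{theorem}

The constant does not depend on arrival rates, capacities or the horizon. The
theorem thus covers unknown demand that drifts slowly. If every state has a positive
return probability, the ratio in the last statement is one.

\subsection{Scaling and the Optimality Gap}

We now let traffic and memory grow with a parameter $n\ge1$, keeping the cache
dynamics fixed.

\begin{assumption}[Steady traffic]
\label{ass:steady}
There are an input $p=(\nu,G)$ with scarce memory and a constant $C_0$ such that,
under every policy, $\E|p_0|\le C_0n$ and, for all $t\ge1$ and $u\ge0$,
\[
 |\E p_t-np|\le C_0,\qquad
 \Pp(|p_t-np|>u)\le C_0\exp\Bigl\{-\frac{u^2}{C_0(n+u)}\Bigr\}.
\]
\end{assumption}

The assumption restricts only the distribution at each single time. It allows the
dependence between epochs that arises when sessions return repeatedly.

\begin{theorem}
\label{thm:scale}
Under Assumption~\ref{ass:steady}, there is a constant $C$, independent of $n$ and
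$H$, such that $R^*\le HnW(p)+C(H+n)$ and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $R^{\idx}\ge HnU(p)-C(H\sqrt n+n)$.
\item If $d_{k^*}=1$, then $R^{\idx}\ge HnW(p)-C(H\sqrt n+n)$.
\item If $d_{k^*}=1$ and the instance is nondegenerate, then
$R^{\idx}\ge HnW(p)-C(H+n)$.
\end{enumerate}
\end{theorem}

The term $Cn$ is a one-time cost of the initial and final transients. In part~(iii),
the long-run loss per epoch stays bounded as $n$ grows. Parts~(ii) and~(iii) allow
every state other than $k^*$ to be periodic.

The periodic loss can also be removed by remembering one label per cache. The
\emph{grade policy} evicts the cache with the largest grade, and breaks ties by
evicting the one with the largest current state.

\begin{proposition}
\label{prop:grade}
For every input, the grade policy earns at least $\sum_t\E W(p_t)-C\Gamma$, where
$C$ depends only on $(Q,r,\bar b)$.
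\end{proposition}

\subsection{Joint Routing and Retention}
\label{sec:cluster}

Consider $E$ identical endpoints, each with memory $n\bar G$. New sessions arrive
in independent Poisson numbers with mean $nE\lambda$ per epoch. Each session
independently follows a finite transient Markov chain on active and idle states,
starting in an active state. Every turn is served without delay, so this chain does
not depend on the policy. The session population is stationary, and no idle cache is
stored before time zero.

A transition from an active to an idle state creates a cache at the serving
endpoint, and transitions between idle states follow $Q$. A transition from an idle
state $s$ to an active state is a return. Each transition requires a fixed amount of
work. A return requires $g_s$ less if it is routed to an endpoint that holds its
cache. Each active state has a fixed memory footprint, and idle caches may use
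whatever memory is left at their endpoint.

A \emph{joint policy} chooses an endpoint for every turn and decides which caches to
retain. Under Poisson arrivals, active memory exceeds capacity with positive
probability under any policy. We require its expected excess to be at most one unit
per endpoint and epoch.

Let $n\nu$ be the mean inflow of idle caches, $n\kappa$ the mean active memory, and
$nw$ the mean work when no cache is reused, all per endpoint and epoch. Put
$p=(\nu,\bar G-\kappa)$. The \emph{local policy} assigns each new session to a
uniformly random endpoint for life and runs Algorithm~\ref{alg:index} at each
endpoint.

\begin{corollary}
\label{cor:cluster}
Suppose that memory is scarce at $p$ and that $d_{k^*}=1$. For all large $n$, the
following hold with constants independent of $n$ and $E$.
\begin{enumerate}[label=(\roman*)]
\item Every joint policy needs long-run expected work at least $n(w-W(p))-C$ per
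endpoint and epoch.
\item The local policy is a joint policy and needs at most $n(w-W(p))+C\sqrt n$.
If the instance is nondegenerate, it needs at most $n(w-W(p))+C$.
\item Fix $B>w-W(p)$. There is a $C_B$ such that, under the local policy and after
$C_B$ epochs, a given endpoint needs more than $nB$ work in a given epoch with
probability at most $C_Be^{-n/C_B}$.
\end{enumerate}
\end{corollary}

In this setting, migration and coordination of evictions have no first-order value.
This is consistent with the migration rate of $0.14\%$ that \citet{miao} measure on
identical replicas. The corollary concerns the work required. It does not model the
queue that would form after an overload.

\section{Worst-Case Workloads}
\label{sec:sharp}

The constants in \eqref{eq:U} cannot be improved, and random arrivals do not in
general remove the loss.

\begin{theorem}
\label{thm:sharp}
Fix $\delta\in(0,1)$. There are workloads with unit sizes and deterministic return
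times that satisfy Assumption~\ref{ass:steady} and have the following properties.
\begin{enumerate}[label=\alph*.]
\item For each $d\ge2$ there is one with constant input, in which $d_k=d$ whenever
$q_k^*>0$, and for every multiple $n$ of $d$,
\[
 \lim_{H\to\infty}R^{\idx}/R^*\le1-\varepsilon(d)+\delta .
\]
\item There is one with independent Poisson arrivals in which, for any initial
contents,
\[
 \limsup_{n\to\infty}\,\limsup_{H\to\infty}R^{\idx}/R^*\le\tfrac78+2\delta .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\paragraph{The smallest example.}
Let every tool call last two epochs, and let the pool hold $n$ caches. Each epoch
brings $n/2$ caches that save $2$ and $n$ caches that save $1+\delta$. The valuable
caches alone would fill the pool and save $n$ per epoch. Starting from empty, the
index admits $n/2$ of each kind. One epoch later the cheap caches have index
$1+\delta$, while valuable newcomers have index $1$ and are turned away. The pool
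then empties and the pattern repeats. The saving is $(3+\delta)n/4$ per epoch.

\paragraph{A fluctuation term is necessary.}
Let $D$ be even and let the pool hold $n$ caches. In each epoch, $n/D$ caches arrive
that return after $D$ epochs and save $D$. At times $0,D/2,D,\ldots$, a burst of $n$
caches arrives that return after one epoch and save $2$. Each burst evicts all the
other caches, whose indices are still below $2$. The index saves $4n/D$ per epoch,
whereas ignoring the bursts saves $n$. No constant ratio holds for arbitrary bursty
input.

\paragraph{Rounding the index needs care.}
The implementation in \citet{miao} rounds indices down to powers of two and evicts
the earliest entrant of the lowest bucket. Our guarantee does not extend to this
variant. Suppose that $n$ caches arrive per epoch into a pool of size $n$, and that
each returns after four epochs and saves $4$. Ages zero and one have indices $1$ and
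$4/3$, which share a bucket. Every cache is then evicted at age one, and nothing is
saved. The exact index saves $n$ per epoch.

\section{Conclusion}
\label{sec:conclusion}

For unshared caches with known finite-state dynamics and steady traffic, exact index
eviction asymptotically loses at most one quarter of the attainable savings. The
bound is sharp, and a first-order loss requires a periodic holding time at the margin.
Both facts follow from the monotone improvement of the distribution of grades.

Several questions remain open. The constants in the additive terms depend on the
Markov chain and may be large. We have not treated shared prefix blocks, estimated
return laws, or the stability of a compute queue coupled to the cache. We also do not
know the exact worst-case ratio for steady states under Poisson arrivals, which our
results place between $3/4$ and $7/8$.

\clearpage
\setcounter{section}{0}
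\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bfseries Electronic Companion}\end{center}

\section{Proofs for the fluid linear program}

Let $Q_k$ be the restriction of $Q$ to $[k]$. Define
$V_k=(\mathrm{Id}-Q_k)^{-1}(r-I_k\1)$ on $[k]$, and $V_k=0$ elsewhere. This is the
expected saving, net of a rent $I_k$ per epoch, from keeping a unit of memory until
it exits $[k]$.

\begin{lemma}
\label{lem:V}
We have $V_k\ge0$, and $V_k(s)=0$ for $s\ge k$. For every $s$,
\begin{equation}
 I_k\1\{s\le k\}\ \le\ r_s-V_k(s)+(QV_k)(s)\ \le\ I_k .
 \label{eq:V}
\end{equation}
\end{lemma}

\begin{proof}
Let $v(s)=\sup_\tau\E_s\sum_{j<\tau}(r_{S_j}-I_k)$, with $\tau$ as in
\eqref{eq:index}. The optimal stopping equation is $v=r-I_k\1+Qv^+$. Since
$\E_s\tau$ lies between $1$ and a constant, $v(s)$ has the sign of $I_s-I_k$ and
vanishes when $I_s=I_k$. Hence $v\ge0$ on $[k]$, $v\le0$ elsewhere, and $v(k)=0$.
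Therefore $v^+$ solves the linear system that defines $V_k$, and $V_k=v^+$.

The middle term of \eqref{eq:V} equals $I_k+v(s)-v^+(s)$. It is at most $I_k$, with
equality on $[k]$. For $s>k$ it equals $r_s+(QV_k)(s)\ge0$.
\end{proof}

Write $m_{k,s}=M^k_s-M^{k-1}_s$, and let $\alpha_k=(\nu+M^{k-1}Q)_k$ be the inflow
to grade $k$. Subtracting consecutive instances of \eqref{eq:Mk} gives
\begin{equation}
 m_{k,s}=\alpha_k(\mathrm{Id}-Q_k)^{-1}(k,s)\quad(s\le k),
 \qquad m_k=\alpha_k\E\tau_k .
 \label{eq:layer}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
By \eqref{eq:layer}, $\sum_sm_{k,s}(r_s-I_k)=\alpha_kV_k(k)=0$. Hence
$r\cdot M^k=\sum_{j\le k}I_jm_j$. The case $G=0$ is trivial. Every feasible $x$
satisfies $x\le M^K$, which settles the case $G\ge\mu_K$.

If memory is scarce, $x^*$ is feasible and has value $\sum_kI_kq_k^*$. For any
feasible $x$, Lemma~\ref{lem:V} gives
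$r\cdot x\le I_{k^*}|x|+(x-xQ)\cdot V_{k^*}\le I_{k^*}G+\nu\cdot V_{k^*}$. Finally,
$\nu\cdot V_k=M^k\cdot(r-I_k\1)=\sum_{j\le k}(I_j-I_k)m_j$, so
\begin{equation}
 I_{k^*}G+\nu\cdot V_{k^*}=\sum_kI_kq_k^*=W(p).
 \label{eq:dual}
\end{equation}
\end{proof}

\section{Proofs for the fluid dynamics}

Fix $p$ and write $F=F_p$. Let $e^k_s=1-\sum_{s'\le k}Q(s,s')$ be the probability
that a cache in state $s$ is not in $[k]$ one epoch later.

\subsection{Monotonicity}

The pair (grade, state) is a Markov chain, which moves from $(k,s)$ to
$(\max\{k,s'\},s')$ with probability $Q(s,s')$. Arrivals in state $s$ enter at
$(s,s)$. The equilibrium population of this \emph{graded chain} is $(m_{k,s})$.

For $x\in\cD_p$, define its \emph{canonical split} and its \emph{missing mass} by
\[
 \xi_{k,s}(x)=\min\{x_s,M^k_s\}-\min\{x_s,M^{k-1}_s\},\qquad
 u_{k,s}=m_{k,s}-\xi_{k,s}\ge0 .
\]
Then $\sum_k\xi_{k,s}=x_s$ and $\sum_s\xi_{k,s}=q_k(x)$.

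\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Move $\xi=\xi(x)$ one step along the graded chain and add the arrivals. The result is
at most $(m_{k,s})$. From each state remove the mass that $\cut_G$ removes, dividing
the removal among grades in any way. This gives a split $\xi'\le m$ of $x'=F(x)$. Put
$y_k'=\sum_{j\le k}\sum_s\xi'_{j,s}$. For each $s$ we have
$\sum_{j\le k}\xi'_{j,s}\le\min\{x'_s,M^k_s\}$. Hence
\begin{equation}
 y_k'\le y_k(x'),\quad\text{with equality for all $k$ only if $\xi'=\xi(x')$.}
 \label{eq:canonical}
\end{equation}

Call the step \emph{$k$-busy} if positive mass is evicted from a state in $[k]$.
Suppose first that it is not $k$-busy. The grades in $[k]$ gain $\sum_{s\le k}\nu_s$
and lose $\sum_{j\le k}\sum_s\xi_{j,s}e^k_s$. Summing \eqref{eq:Mk} gives
$\sum_{s\le k}\nu_s=\sum_sM^k_se^k_s$. Therefore
\begin{equation}
 y_k'-y_k(x)=\sum_{j\le k}\sum_su_{j,s}e^k_s\ge0 .
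 \label{eq:quiet}
\end{equation}

Suppose now that the step is $k$-busy. Then $|x'|=G$ and $x'$ is supported on $[k]$.
Mass that is now in $[k]$ and has grade above $k$ had that grade before the step. Let
$D_k$ be the amount of such mass that is evicted. Then
$G-y_k'=\sum_{j>k}\sum_s\xi_{j,s}(1-e^k_s)-D_k$. Since
$\sum_{j>k}\sum_s\xi_{j,s}=|x|-y_k(x)$, we obtain
\begin{equation}
 y_k'-y_k(x)=(G-|x|)+\sum_{j>k}\sum_s\xi_{j,s}e^k_s+D_k\ge0 .
 \label{eq:busy}
\end{equation}
Together with \eqref{eq:canonical}, these two cases prove the proposition.
\end{proof}

\subsection{The value of a settled state}

Choose $N$ so that, for every $k$, each multiple of $d_k$ that is at least $N$ is a
sum of elements of $\supp\tau_k$. We require $L\ge2K+N+\max_kd_k$, and impose one more
lower bound on $L$ in Step~4. Intervals below consist of integers.

\begin{proof}[Proof of Theorem~\ref{thm:settled}.a]
Let $x$ be settled and put $x(t)=F^t(x)$ for $0\le t\le L$. Write $\xi(t)$ and $u(t)$
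for the canonical split and the missing mass of $x(t)$. Let $\cT_k\subseteq[1,L]$ be
the set of times $t$ for which the step from $t-1$ to $t$ is $k$-busy. Thus
$\cT_k\subseteq\cT_{k+1}$.

Each $y_k$ is constant along this trajectory, and so is each $q_k$. At every step,
equality therefore holds in \eqref{eq:canonical}, and the right side of
\eqref{eq:quiet} or \eqref{eq:busy} vanishes. This has two consequences.
\begin{enumerate}[label=(S\arabic*)]
\item Mass of grade $k$ is evicted only from state $k$, since an eviction from a state
$s<k$ would give $D_s>0$. Hence $\xi_{k,s'}(t+1)=\sum_s\xi_{k,s}(t)Q(s,s')$ for $s'<k$.
\item Suppose that $u_{k,s}(t)>0$ and that the exit time from $[k]$, starting in $s$,
can equal $j\le L-t$. Then $t+j\in\cT_k$. Indeed, missing mass propagates, in the
sense that $u_{k,s'}(t+1)\ge\sum_su_{k,s}(t)Q(s,s')$ for $s'\le k$. The sum in
\eqref{eq:quiet} is therefore positive for the step that ends at $t+j$.
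\end{enumerate}

\paragraph{Step 1: Busy times recur.}
Suppose that $\alpha_k>0$ and $t\in\cT_k$. We claim that $u_{k,k}(t)>0$. If mass is
evicted from a state $s<k$ at time $t$, then $x_k(t)=0$, while
$m_{k,k}\ge\alpha_k>0$. Otherwise mass is evicted from state $k$, and it has grade $k$
by (S1). This proves the claim.

By (S2), the set $\cT_k$ is closed under adding elements of $\supp\tau_k$ within
$[1,L]$. Consequently, when $\alpha_k>0$,
\begin{equation}
 t\in\cT_k,\quad d_k\mid j,\quad N\le j\le L-t
 \quad\Longrightarrow\quad t+j\in\cT_k .
 \label{eq:closure}
\end{equation}

\paragraph{Step 2: Missing mass forces many busy times.}
Suppose that $s$ can be reached from $k$ in $i$ steps within $[k]$, and that the exit
time from $s$ can equal $j$. Then $d_k$ divides $i+j$. All possible exit times from $s$
therefore have the same residue $c_k(s)\equiv-i$ modulo $d_k$. Because $\tau_k$ is a
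multiple of $d_k$, a cache started in $k$ spends exactly $\tau_k/d_k$ epochs in states
of each residue before it exits. By \eqref{eq:layer}, the states of each residue carry
equilibrium mass $m_k/d_k$ of grade $k$.

Let $\Phi_k=\{c_k(s):u_{k,s}(0)>0\}$ and $\varphi_k=\#\Phi_k/d_k$. Then
\begin{equation}
 q_k\ge(1-\varphi_k)m_k .
 \label{eq:mass}
\end{equation}
From any state, an exit is possible within $K$ steps. By (S2), each residue in $\Phi_k$
is thus represented in $\cT_k\cap[1,K]$. If $\Phi_k$ is nonempty, then $\alpha_k>0$, so
\eqref{eq:closure} gives
\begin{equation}
 \cT_k\supseteq\{t\in[K+N,L]:\ t\bmod d_k\in\Phi_k\}.
 \label{eq:residues}
\end{equation}

\paragraph{Step 3: Each grade earns its index.}
Put $h_k(x)=\sum_s\xi_{k,s}(x)V_k(s)$. On $[k]$, the bounds in \eqref{eq:V} are
equalities. Multiply by $\xi_{k,s}(t)$ and sum over $s$. Since $V_k$ vanishes outside
$[k-1]$, (S1) yields
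\begin{equation}
 \sum_s\xi_{k,s}(t)r_s=I_kq_k+h_k(x(t))-h_k(x(t+1)),\qquad 0\le t<L.
 \label{eq:reward}
\end{equation}

\paragraph{Step 4: The worst grade present is valuable.}
If $G=0$ or no mass is missing, then $q=q^*$ and we are done. Otherwise some step is
busy, so $\sum_kq_k=G>0$. Let $\ell$ be the largest grade with $q_\ell>0$, and let
$k<\ell$. Put $\bar V=\max_{j,s}V_j(s)$.

By \eqref{eq:reward}, grade $\ell$ earns at most $(LI_\ell+\bar V)q_\ell$ over the times
$0\le t<L$. For a lower bound, multiply the left inequality of \eqref{eq:V} by
$\xi_{\ell,s}(t)$ and sum over $s$ and $t$. The terms in $V_k$ telescope by (S1),
because $k<\ell$. At each time in $\cT_k$, all mass of grade $\ell$ lies in $[k]$. By
\eqref{eq:residues}, there are at least $\varphi_k(L-K-N-d_k)$ such times before $L$.
Dividing by $q_\ell$ gives
\[
 LI_\ell+\bar V\ \ge\ \varphi_k(L-K-N-d_k)I_k-\bar V .
\]
Thus $\varphi_kI_k-I_\ell\le C'/L$, where $C'$ depends only on $(Q,r)$. The left side
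belongs to the finite set $\{(i/d_k)I_k-I_j:\ j,k\in[K],\ 0\le i\le d_k\}$. Choose $L$ so
that $C'/L$ is smaller than every positive element of this set. Then
\begin{equation}
 I_\ell\ge\varphi_kI_k\qquad(k<\ell).
 \label{eq:intruder}
\end{equation}

\paragraph{Step 5: Add up the losses.}
Since $\mu_\ell\ge\sum_kq_k=G$, the vector $q^*$ also has total mass $G$ and vanishes
beyond $\ell$. By \eqref{eq:mass} and $q_k^*\le m_k$, we have
$q_k^*-q_k\le\varphi_kq_k^*$. Using \eqref{eq:intruder}, we conclude that
\[
 W(p)-\sum_kI_kq_k=\sum_{k<\ell}(I_k-I_\ell)(q_k^*-q_k)
 \le\sum_{k<\ell}\varphi_k(1-\varphi_k)I_kq_k^* .
\]
As $d_k\varphi_k$ is an integer, $\varphi_k(1-\varphi_k)\le\varepsilon(d_k)$.
\end{proof}

\subsection{An aperiodic marginal state}

\begin{proof}[Proof of Theorem~\ref{thm:settled}.b]
We keep the notation of the previous proof. Since memory is scarce, some mass is
missing. Hence $\sum_kq_k=G$ and $\ell\ge k^*$. Also $\alpha_{k^*}>0$, by the definition
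of $k^*$.

\paragraph{Step 1: The worst grade follows a restart chain.}
By (S1) and the constancy of $q_\ell$, we have
$\xi_{\ell,\cdot}(t+1)=\xi_{\ell,\cdot}(t)P_\ell$. Here $P_\ell$ is the stochastic matrix
on $[\ell]$ given by $P_\ell(s,s')=Q(s,s')$ for $s'<\ell$ and
$P_\ell(s,\ell)=e_s^{\ell-1}$. In this chain, state $\ell$ can be reached from every state
in between $1$ and $K$ steps. Moreover, $P_\ell^j(\ell,\ell)>0$ for every
$j\in\supp\tau_\ell$.

Let $\mathcal R=\{t\in[1,L]:\xi_{\ell,\ell}(t)>0\}$. It follows that $\mathcal R$ meets
every $K$ consecutive times in $[1,L]$, and that $\mathcal R\supseteq[K+N,L]$ if
$d_\ell=1$. By definition, $\mathcal R$ is disjoint from $\cT_k$ for every $k<\ell$.

\paragraph{Step 2: Settled states are optimal.}
Suppose that $\ell>k^*$. Then $y_{k^*}<G\le\mu_{k^*}$, so some grade $k\le k^*$ has
missing mass. By (S2), the set $\cT_k\subseteq\cT_{k^*}$ meets $[1,K]$. Since
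$d_{k^*}=1$, \eqref{eq:closure} gives $\cT_{k^*}\supseteq[K+N,L]$. This interval meets
$\mathcal R$, a contradiction.

Hence $\ell=k^*$ and $\mathcal R\supseteq[K+N,L]$. By \eqref{eq:residues}, $\Phi_k$ is
empty for every $k<k^*$. Thus $q_k=m_k$ for these $k$, and $q=q^*$.

\paragraph{Step 3: Uniform attraction.}
Put $z^*=\nu+x^*Q$. By \eqref{eq:Mk},
\begin{equation}
 z^*_s=x^*_s\quad(s<k^*),\qquad z^*_{k^*}=x^*_{k^*}+(1-\theta)\alpha_{k^*}.
 \label{eq:zstar}
\end{equation}
Hence $F(x^*)=x^*$. The map $F$ is continuous and takes values in the compact set
$\Omega_0=\{x\ge0:|x|\le G\}$. The compact sets $F^j(\Omega_0)$ decrease to a set $\Omega$
with $F(\Omega)=\Omega$. It suffices to show that $\Omega=\{x^*\}$.

Each point of $\Omega$ lies on an orbit $(x(t))_{t\in\mathbb Z}$ in $\Omega$. Iterating
$x(t)\le\nu+x(t-1)Q$ backward shows that the orbit lies in $\cD_p$. Each $y_k(x(t))$ is
therefore monotone and has a limit as $t\to-\infty$. Any limit point of $x(t)$ as
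$t\to-\infty$ is thus settled. By Step~2 it has $y_k=\min\{\mu_k,G\}$, which is the largest
possible value. By monotonicity $y_k$ has this value along the whole orbit, so every
$x(t)$ is settled.

The grades below $k^*$ then have no missing mass, and grade $k^*$ evolves by $P_{k^*}$ at
all times. That chain has a single recurrent class, which is aperiodic. A solution defined
for all negative times must therefore be its stationary vector of mass $q^*_{k^*}$. Hence
$\Omega$ is a single point, and it contains $x^*$.
\end{proof}

\section{Proofs of the performance guarantees}

The constant $C$ may change from line to line. Call a function \emph{piecewise linear} if it
is continuous and is linear on each of finitely many polyhedral cones that cover its domain.
On an orthant, such a function is Lipschitz. The class is closed under sums, minima, maxima
and composition. Since $M^k$ is linear in $\nu$, the functions $F$, $y_k$, $h_k$, $U$ and $W$
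are piecewise linear jointly in $(x,p)\ge0$.

\subsection{A potential function}

The first lemma turns a statement about settled states into an inequality at every state.

\begin{lemma}
\label{lem:potential}
Let $\cP$ be a polyhedral cone of inputs and let $U'$ be piecewise linear. Suppose that
$\sum_kI_kq_k(x)\ge U'(p)$ whenever $p\in\cP$ and $x\in\cD_p$ is settled. Then there are a
piecewise linear $\Lambda$ and a constant $C$ such that, for all $p\ge0$ and all $x\ge0$ with
$|x|\le G$,
\[
 r\cdot x\ge U'(p)+\Lambda(x,p)-\Lambda(F_p(x),p)
 -C\bigl(|(x-M^K(\nu))^+|+\dist(p,\cP)\bigr).
\]
\end{lemma}

\begin{proof}
Put $\Psi=\sum_ky_k$ and $h=\sum_kh_k$. On the polyhedral cone
$\cD=\{(x,p):p\in\cP,\ x\in\cD_p\}$, consider
\[
 f=U'(p)-r\cdot x+h(x)-h(F_p(x)),\qquad g=\Psi(F_p^L(x))-\Psi(x).
\]
By Proposition~\ref{prop:mono}, $g\ge0$, and $g=0$ only at settled states. At those states,
summing \eqref{eq:reward} over $k$ gives $f=U'(p)-\sum_kI_kq_k\le0$.

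Divide $\cD$ into finitely many polyhedral cones on which both $f$ and $g$ are linear. Each
cone has finitely many generators. Choose $C_1\ge0$ so that $f\le C_1g$ at every generator
with $g>0$. The inequality holds at the other generators as well, and hence on all of $\cD$.
Define
\[
 \Lambda(x,p)=h(x)+C_1\sum_{j=0}^{L-1}\Psi(F_p^j(x)).
\]
Then $\Lambda(x,p)-\Lambda(F_p(x),p)=h(x)-h(F_p(x))-C_1g$, which proves the claim on $\cD$.

For general $(x,p)$, let $p'=(\nu',G')$ be a point of $\cP$ nearest to $p$, and put
$x'=\cut_{G'}(\min\{x,M^K(\nu')\})$. Then $(x',p')\in\cD$ and
$|x-x'|\le|(x-M^K(\nu))^+|+C|p-p'|$. The claim follows from Lipschitz continuity.
\end{proof}

\subsection{Stochastic errors}

Given the history, the variances of the coordinates of $\zeta_t$ sum to at most the sum of the
squared sizes of the retained caches, which is at most $\bar bG_{t-1}$. Hence
\begin{equation}
 \E|\zeta_t|\le\E\sqrt{K\bar b\,G_{t-1}} .
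 \label{eq:noise}
\end{equation}
The same bound holds for any subset of the retained caches that is determined by the history.
Let $X_t^k$ be the retained population whose actual grade is at most $k$, so that $X_t^K=X_t$.

\begin{lemma}
\label{lem:excess}
Under every policy, $\sum_t\E|(X_t^k-M^k(A_t))^+|\le C\Gamma$ for every $k$.
\end{lemma}

\begin{proof}
Let $\omega_t=(X_t^k-M^k(A_t))^+$, with $\omega_{-1}=0$. On $[k]$ we have
$X_t^k\le A_t+X_{t-1}^kQ+\zeta_t^k$, where $\zeta_t^k$ is the noise of the caches in
$X^k_{t-1}$. Subtracting \eqref{eq:Mk} with $\nu=A_t$ gives
\[
 \omega_t\le\omega_{t-1}Q+\bigl(M^k(A_{t-1})-M^k(A_t)\bigr)^+Q+(\zeta_t^k)^+ .
\]
Iterate this inequality and sum over $t$. The result follows from the convergence of
$\sum_jQ^j$, the linearity of $M^k$, and \eqref{eq:noise}.
\end{proof}

\begin{lemma}
\label{lem:transfer}
Under the hypotheses of Lemma~\ref{lem:potential},
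\[
 R^{\idx}\ge\sum_t\E U'(p_t)-C\Gamma-C\sum_t\E\dist(p_t,\cP).
\]
\end{lemma}

\begin{proof}
Algorithm~\ref{alg:index} differs from the fluid cut by a part of one cache. Thus
$|X_t-\cut_{G_t}(Z_t)|\le\min\{\bar b,G_t\}\le\sqrt{\bar bG_t}$. By \eqref{eq:dynamics},
\[
 |X_{t+1}-F_{p_t}(X_t)|\le C\bigl(|p_{t+1}-p_t|+|\zeta_{t+1}|+\sqrt{G_{t+1}}\bigr).
\]
Apply Lemma~\ref{lem:potential} at $(X_t,p_t)$ and sum over $t$. For $t<H-1$, replace
$\Lambda(F_{p_t}(X_t),p_t)$ by $\Lambda(X_{t+1},p_{t+1})$. By Lipschitz continuity and
\eqref{eq:noise}, the total expected error is at most $C\Gamma$. The terms in $\Lambda$ now
telescope. The two that remain are bounded in absolute value by
$C(|p_0|+|p_{H-1}|)\le2C\sum_t|p_t-p_{t-1}|$. Lemma~\ref{lem:excess} with $k=K$ bounds the terms
$|(X_t-M^K(A_t))^+|$.
\end{proof}

\subsection{Arbitrary input}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(ii) follows from Theorem~\ref{thm:settled}.a and Lemma~\ref{lem:transfer}, with $U'=U$
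and $\cP$ the whole orthant.

Part~(i) uses the argument of \citet{weber}. Let $\eta_t$ be the sum of $b_sV_k(s)$ over the
caches retained at time $t$, where $k$ is the grade and $s$ is the state of the cache. A cache
that has just arrived or changed grade contributes $V_k(k)=0$. In particular $\eta_0=0$. Since
$V_k\ge0$, eviction can only lower the sum. The equality case of \eqref{eq:V} therefore gives,
with $I_{K+1}=0$ and $\eta_H=0$,
\[
 \E[r\cdot X_t]\le\sum_k(I_k-I_{k+1})\E|X_t^k|+\E\eta_t-\E\eta_{t+1}.
\]
We have $|X_t^k|\le\min\{\mu_k(A_t),G_t\}+|(X_t^k-M^k(A_t))^+|$. Also,
$W(p)=\sum_k(I_k-I_{k+1})\min\{\mu_k,G\}$ by Proposition~\ref{prop:lp}. Summing over $t$ and
applying Lemma~\ref{lem:excess} proves~(i). The last statement follows from
$U\ge(1-\max_k\varepsilon(d_k))W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grade}]
Take the graded population $\xi$ itself as the fluid state, with domain
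$\{0\le\xi\le m,\ |\xi|\le G\}$. The fluid map moves $\xi$ along the graded chain, adds the
arrivals, and cuts in lexicographic order of $(k,s)$. This map is piecewise linear, and $y_k$,
$q_k$ and $h_k$ are now linear in $\xi$. The calculation in \eqref{eq:quiet} gives
\[
 y_k'=\min\Bigl\{G,\ y_k+\sum_{j\le k}\sum_su_{j,s}e^k_s\Bigr\}\ge y_k .
\]

Suppose that all $y_k$ are constant for $L\ge K$ steps. If $y_k<G$, the double sum vanishes at
each step. Missing mass propagates and can exit within $K$ steps, so no mass of grade at most $k$
is missing. Hence $y_k=\min\{\mu_k,G\}$ for all $k$, and $q=q^*$.

If mass were evicted from $(k,s)$ with $s<k$, then all mass in $(k,k)$ would be evicted too. Mass
enters grade $k$ only at $(k,k)$, so $q_k$ would fall. Therefore (S1) holds, and so does
\eqref{eq:reward}.

The proofs of Lemmas~\ref{lem:potential} and~\ref{lem:transfer} now apply to the graded chain,
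with $U'=W$ and $\cP$ the whole orthant. In those proofs and in the case $k=K$ of
Lemma~\ref{lem:excess}, replace $Q$ and $M^K$ by the graded kernel, which is also transient, and
its equilibrium $m$.
\end{proof}

\subsection{Steady traffic}

\begin{lemma}
\label{lem:concentration}
Suppose that Assumption~\ref{ass:steady} holds and $d_{k^*}=1$. For every $\delta>0$ there is a $C$
such that, under index eviction and for all $t\ge C$,
\[
 \Pp\bigl(|X_t/n-x^*|+|Z_t/n-z^*|+|G_t/n-G|>\delta\bigr)\le Ce^{-n/C}.
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:settled}.b, choose $J\ge2$ so that $|F_p^j(x)-x^*|\le\delta/4$ for all $x\ge0$
and $j\ge J-1$. Let $t>J$ and $\delta'\in(0,1)$. Consider the event that $|p_i-np|\le\delta'n$ for
$t-J\le i\le t$ and $|\zeta_i|\le\delta'n$ for $t-J<i\le t$.

When $G_{i-1}\le n(G+1)$, the noise $\zeta_i$ is a sum of $O(n)$ bounded, conditionally independent
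terms. By Hoeffding's inequality and Assumption~\ref{ass:steady}, the event fails with probability
at most $Ce^{-n/C}$. On the event, each of the last $J$ steps satisfies
$|X_i/n-F_p(X_{i-1}/n)|\le C(\delta'+1/n)$. Since $F_p$ is Lipschitz and $J$ is fixed, the claim
follows for small $\delta'$ and large $n$. Enlarging $C$ covers the remaining $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Write $V=V_{k^*}$. Under any policy, define
\[
 \Delta_t=I_{k^*}G_t+Z_t\cdot V-(X_tQ)\cdot V-r\cdot X_t .
\]
Lemma~\ref{lem:V}, together with $X_t\le Z_t$ and $|X_t|\le G_t$, shows that $\Delta_t\ge0$. By
\eqref{eq:dynamics},
\begin{equation}
 R^\pi=\sum_t\E[I_{k^*}G_t+A_t\cdot V]-\sum_t\E\Delta_t-\E[(X_{H-1}Q)\cdot V].
 \label{eq:gap}
\end{equation}
By \eqref{eq:dual} and Assumption~\ref{ass:steady}, the first sum is $HnW(p)+O(H+n)$. The last
expectation lies between $0$ and $Cn$. This proves the bound on $R^*$.

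\paragraph{Parts (i) and (ii).}
The assumption gives $\E|p_t-np|\le C\sqrt n$ for $t\ge1$, and hence $\Gamma\le C(H\sqrt n+n)$.
Part~(i) follows from Theorem~\ref{thm:main}, since $U$ is Lipschitz and positively homogeneous.

For part~(ii), let $\cP$ be the ray through $p$ and let $U'=W$. All nonzero inputs on this ray have
the same marginal state. Theorem~\ref{thm:settled}.b therefore verifies the hypothesis of
Lemma~\ref{lem:potential}, which is trivial at the origin. Apply Lemma~\ref{lem:transfer} and use
$\dist(p_t,\cP)\le|p_t-np|$.

\paragraph{Part (iii).}
Nondegeneracy means that $\theta<1$. By \eqref{eq:zstar},
\[
 \sum_{s<k^*}z_s^*<G<\sum_{s\le k^*}z_s^* .
\]
By Lemma~\ref{lem:concentration}, for $t\ge C$ the same strict inequalities hold for $(Z_t,G_t)$
with probability at least $1-Ce^{-n/C}$. On that event the policy keeps every cache in a state
$s<k^*$, keeps none in a state $s>k^*$, and leaves at most $\bar b$ memory unused. By
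Lemma~\ref{lem:V}, we then have $\Delta_t=I_{k^*}(G_t-|X_t|)\le I_{k^*}\bar b$.

In all cases $\Delta_t\le C(|p_t|+|p_{t-1}|)$. This bound has mean $O(n)$ for all $t$ and second
moment $O(n^2)$ for $t\ge2$. By the Cauchy--Schwarz inequality, $\E\Delta_t\le C$ for $t\ge C$.
Hence $\sum_t\E\Delta_t\le C(H+n)$, and \eqref{eq:gap} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
Under any joint policy, regard all endpoints as one pool. Its mean inflow is $En\nu$. Its available
memory equals total capacity, minus active memory, plus the total excess of active memory over
endpoint capacities. The mean of this quantity is at most $En(\bar G-\kappa)+E$. The expected saving
in an epoch is at most $\E[r\cdot X_t]$, where $X_t$ is the pooled retained population. By
\eqref{eq:gap} and \eqref{eq:dual}, the total expected saving is at most $EH(nW(p)+I_{k^*})$. This
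proves~(i).

Under the local policy, each endpoint receives a Poisson stream of sessions whose law does not depend
on $E$. In each epoch, the number of its sessions that make any given transition is Poisson with mean
proportional to $n$. Since $\kappa<\bar G$, the expected excess of active memory is exponentially
small, and Assumption~\ref{ass:steady} holds. Part~(ii) follows from Theorem~\ref{thm:scale}.

For~(iii), fix $\delta>0$. The work without reuse is a fixed linear combination of Poisson counts, so
it exceeds $n(w+\delta)$ with exponentially small probability. By Lemma~\ref{lem:concentration} and
Hoeffding's inequality, the realized saving falls below $n(r\cdot x^*-\delta)=n(W(p)-\delta)$ with
exponentially small probability after a bounded number of epochs. Take $2\delta=B-w+W(p)$.
\end{proof}

\section{Proofs for the worst-case workloads}

A cache of unit size that saves $g$ and returns after exactly $d$ epochs has ages $a=0,\ldots,d-1$.
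Its index at age $a$ is $g/(d-a)$. Since the index increases with age, the grade of the cache is
always its initial state.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}.a]
Let $j=\lfloor d/2\rfloor$ and $G_t=n$. All caches return after $d$ epochs. Each boundary brings $n/d$
\emph{valuable} caches that save $d$ and $n$ \emph{cheap} caches that save $j+\delta$. The fluid optimum
keeps exactly the valuable caches, whose grade has index $1$ and period $d$. Keeping them is feasible,
so $R^*/H\to n$ by \eqref{eq:gap}.

A new cheap cache has the lowest index of all. A cheap cache has index below $1$ at ages less than $d-j$,
and above $1$ from age $d-j$ on. Index eviction therefore proceeds as follows.

At time $0$ it admits the valuable caches and fills the pool with cheap ones. At each time
$1,\ldots,d-j-1$, the new valuable caches displace $n/d$ cheap ones, so that $jn/d$ cheap caches remain.
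At times $d-j,\ldots,d-1$ nothing leaves and every resident has index above $1$, so all arrivals are
evicted.

At time $d$, the $n/d$ valuable and $jn/d$ cheap caches from time $0$ have left, and the same numbers of
each kind replace them. At each of the next $d-j-1$ times, the arriving valuable caches replace those that
have left. At the following $j$ times, all arrivals are again evicted. This cycle repeats. The saving per
epoch, divided by $n$, is
\[
 \frac{d-j}{d}+\frac{j(j+\delta)}{d^2}
 =1-\frac{j(d-j)}{d^2}+\frac{j\delta}{d^2}\le1-\varepsilon(d)+\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}.b]
Let $G_t=\lfloor(1+\delta)n\rfloor$, and use three independent Poisson streams.
\begin{center}
\begin{tabular}{lcccc}
\hline
Class & Mean arrivals & Return time & Saving & Index by age\\
\hline
Valuable & $n/2$ & $2$ & $2$ & $1,\ 2$\\
Cheap & $2n$ & $2$ & $1+\delta$ & $(1+\delta)/2,\ 1+\delta$\\
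Short & $\delta n$ & $1$ & $1+\delta/2$ & $1+\delta/2$\\
\hline
\end{tabular}
\end{center}
Here $W(p)\ge1$. By Proposition~\ref{prop:grade}, $\liminf_{H}R^*/H\ge n-C\sqrt n$.

\paragraph{Step 1: A one-dimensional chain.}
Let $Y_t$ be the number of valuable and cheap caches admitted at time $t$. At age one they outrank all
arrivals, so they are all reused. Let $N_t$ count the short arrivals and $N_t'$ the other arrivals. Then
\[
 Y_{t+1}=\min\bigl\{(\lfloor(1+\delta)n\rfloor-Y_t-N_{t+1})^+,\ N'_{t+1}\bigr\}.
\]
This finite chain can move to $0$ from every state. It therefore converges to a unique stationary law. Let
$\chi$ be a subsequential weak limit of the stationary law of $Y_t/n$.

Fix $\eta>0$. Uniformly in $Y_t$, the ratio $Y_{t+1}/n$ is within $\eta$ of $(1-Y_t/n)^+$, except with
probability exponentially small in $n$. Hence $\chi$ is invariant under $y\mapsto(1-y)^+$. It is thus
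supported on $[0,1]$ and symmetric about $1/2$.

\paragraph{Step 2: The limit is flat in the interior.}
Let $f$ be smooth, with $f'$ supported in $[2\eta,1-2\eta]$. If $Y_t/n\in[\eta,1-\eta]$, then
$Y_{t+2}=Y_t+N_{t+1}-N_{t+2}$, except with exponentially small probability. For other values of $Y_t/n$, we
have $f(Y_{t+2}/n)=f(Y_t/n)$, again except with exponentially small probability. The difference
$N_{t+1}-N_{t+2}$ has mean $0$, variance $2\delta n$ and third absolute moment $O(n^{3/2})$. Stationarity and
Taylor's formula give
\[
 0=n\,\E\bigl[f(Y_{t+2}/n)-f(Y_t/n)\bigr]=\delta\,\E f''(Y_t/n)+o(1).
\]
Thus $\int\psi'\,d\chi=0$ for every smooth $\psi$ with compact support in $(0,1)$. It follows that $\chi$ is a
multiple of Lebesgue measure on $(0,1)$. By symmetry, $\chi$ is a mixture of the uniform law on $[0,1]$ and the
uniform law on $\{0,1\}$.

\paragraph{Step 3: The reward.}
Valuable arrivals are admitted before cheap ones. Along the subsequence, the long-run saving per epoch, divided
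by $n$, therefore has limit superior at most
\[
 \delta(1+\delta/2)+\int\bigl[2\min\{y,\tfrac12\}+(1+\delta)(y-\tfrac12)^+\bigr]\,d\chi(y).
\]
The integral equals $(7+\delta)/8$ under the uniform law on $[0,1]$. Under the uniform law on $\{0,1\}$ it equals
$(3+\delta)/4$, which is smaller. The total is at most $7/8+2\delta$.
\end{proof}

\end{document}
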